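# Exact Causal Theories for Weakly Coupled Stochastic Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract**

A causal theory describes a deterministic system at rest. This paper asks whether it can also describe a network whose variables keep changing at random, so that only their distribution settles. We show that it can when the variables are finite-valued and each update rule is a weak perturbation of a fixed positive distribution. The total coupling at each variable must lie below a small constant, which does not depend on the size, degrees or update rates of the network. One causal theory, on the network's own graph and with dependent disturbances, then reproduces exactly the equilibrium under every intervention. The proof rests on a general result: under weak dependence, the probabilistic irrelevances of a directed graph can all be made deterministic without changing the distribution of any experiment. As a corollary, every sufficiently weak pairwise Markov field has a causal theory in which intervening and conditioning coincide. Counterexamples show that a bound on the coupling is needed. For synchronous real-valued networks with transition densities and unique equilibria, we obtain a representation by Borel equations at any coupling strength.

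## 1 Introduction

Two meanings were given in [Galles and Pearl, 1997] to the sentence "$X$ is causally irrelevant to $Y$ when $Z$ is held fixed." The probabilistic meaning is that acting on $X$ leaves the distribution of $Y$ unchanged. The deterministic meaning is that it leaves the value of $Y$ unchanged in every state of the world. The second supports much stronger inferences. It presupposes a *causal theory*: a set of equations that has one solution under each intervention, understood as a deterministic system in equilibrium.

Many systems with feedback never come to rest. Consider genes that switch on and off at random, at rates influenced by other genes. An experimenter holds some genes fixed, waits, and records the others. Probabilistic irrelevance has a clear meaning here, but it is not clear that any causal theory describes the recorded values. The obvious proposal is to let the state of the world be the whole history of the noise. This violates the axiom of composition. Holding a gene permanently at the value it happens to have today alters its past, and so alters the present values of its neighbors.

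Earlier work has dealt with this difficulty in three ways. One is to keep the noise constant in time, so that the system converges to a fixed point [Mooij *et al.*, 2013, Rubenstein *et al.*, 2017, Bongers *et al.*, 2018]. Another is to write equations for larger objects, such as whole trajectories [Boeken and Mooij, 2026] or whole feedback components [Teh *et al.*, 2026]. The third is to adopt stationary distributions as a separate causal semantics [Lauritzen and Richardson, 2002, Poole and Crowley, 2013]. The two semantics are known to agree for Gaussian Markov fields, which solve linear equations with correlated errors [Besag, 1974, Papandreou and Yuille, 2010]. We know of no general result of this kind.

Our main result, Theorem 3, establishes exact agreement for all sufficiently weakly coupled finite-valued networks with positive baseline noise. The graph is arbitrary, and the dynamics need not be linear, monotone or reversible. The permitted coupling does not shrink as the network grows, although exponentially many experiments must be matched at once. Hence any bound on causal effects that counterfactual reasoning derives from the directed graph alone is valid for these equilibria.

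The construction uses parity theories, of the kind that Galles and Pearl offered as artificial counterexamples. We show that they span every pattern of experimental results allowed by path interception. We then place them at random on disjoint parts of the graph, using the extremal distribution of the Lovász local lemma [Shearer, 1985, Scott and Sokal, 2005]. The classification of parity terms resembles that of process terms in [Oreshkov *et al.*, 2012]. The conclusion is analogous to the separability of quantum states at high temperature [Bakshi *et al.*, 2024].

Section 2 defines theories and networks. Section 3 gives conditions under which probabilistic irrelevance can be made deterministic. Section 4 proves the representation theorems, first for finite-valued and then for real-valued networks. Appendix A shows why the hypothesis of Theorem 3 has the form it does.

## 2 Causal Theories and Stochastic Networks

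Let $V$ be a finite set of variables. Until Section 4.4, each variable $i$ has a finite range $D_i$ with at least two values. Let $G$ be a directed graph on $V$, possibly cyclic, without self-loops. We write $pa(i)$ for the parents of $i$, and $pa(A)=\bigcup_{i\in A}pa(i)$. An *experiment* leaves a set $F\subseteq V$ free and holds the other variables at fixed values.

**Definition 1** (Causal Theory) *A causal theory on $G$ consists of a random state $u$ and equations $v_i=f_i(v_{pa(i)},u)$, $i\in V$. For every $u$ and every experiment, the equations of the free variables must have exactly one solution.*

An equation may ignore some of its parents. As in [Galles and Pearl, 1997], the disturbances of different equations may be dependent. A theory is *recursive in each state* if, for every fixed $u$, the dependencies among its equations are acyclic [Bonet, 2001]. This guarantees unique solutions.

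**Definition 2** (Table) *A table assigns a distribution of the free variables to every experiment. We write it as $p(v,F)=P(v_F\mid\hat v_{V\setminus F})$, with $p(v,\emptyset)=1$.*

Since solutions are unique, the table generated by a theory is

$$p(v,F)=\Pr\,[\,f_i(v_{pa(i)},u)=v_i\text{ for all }i\in F\,].\tag{1}$$

A table *respects* $G$ if

$$P(y\mid\hat z,\hat x)=P(y\mid\hat z)\tag{2}$$

whenever $X,Y,Z$ are disjoint and $Z$ intercepts every directed path from $X$ to $Y$. This is the form of probabilistic irrelevance that compares acting on $X$ with leaving it alone.

**Definition 3** (Stochastic Network) *A stochastic network on $G$ gives each variable an update rule $k_i(a\mid v)$, a distribution on $D_i$ that depends only on $v_i$ and $v_{pa(i)}$. In a* synchronous *network, all free variables are redrawn independently at each tick. In an* asynchronous *network, each free variable $i$ is redrawn at the times of an independent Poisson clock of rate $r_i>0$.*

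If the free variables have exactly one stationary distribution in every experiment, these distributions form the *equilibrium table*. This is always so when the ranges are finite and the update rules are positive.

**Lemma 1** *The table of a theory on $G$ respects $G$. So does the equilibrium table of a network on $G$.*

**Proof:** Suppose $Z$ intercepts all directed paths from $X$ to $Y$. Let $A$ consist of $Y$ and all variables with a directed path to $Y$ that avoids $Z$. Then $A\cap X=\emptyset$ and $pa(A)\subseteq A\cup Z$.

In a theory, the equations of $A$ have one solution given $z$ and $u$, whether or not $X$ is held. In a network, the variables of $A$ form the same Markov chain in both experiments. It has one stationary distribution, since it is also the chain of an experiment that frees only $A$. □

For theories the proof gives $Y_{xz}(u)=Y_z(u)$, and this persists when more variables are held. Thus every interception in $G$ is a deterministic irrelevance of any theory on $G$.

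## 3 From Probabilistic to Deterministic Irrelevance

### 3.1 Weakly Dependent Tables

Fix reference distributions $\pi_i$ with $\pi_i(a)\ge\eta>0$ for all $i$ and $a$. In particular, $|D_i|\le1/\eta$. Let $\tau_i$ be 1 if $i$ is free and 0 if it is held. The *normalized table*

$$R(v,F)=p(v,F)\Big/\prod_{i\in F}\pi_i(v_i)$$

is a function of the pairs $(v_i,\tau_i)$. For any such function, $\|\cdot\|$ denotes its largest absolute value.

We will often consider finitely many objects, each with a nonempty *support* in $V$. A *packing* is a set of objects with pairwise disjoint supports. In a sum of products over packings, the empty packing contributes 1.

For $B\subseteq V$, obtain $R^{[B]}$ from $R$ by setting $\tau_j=0$ and averaging $v_j$ over $\pi_j$, for every $j\notin B$. This is the table seen on $B$ when the other variables are randomized. The *interactions* $\kappa_S$, for nonempty $S\subseteq V$, are defined recursively by

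$$R^{[B]}=\sum_{\substack{\text{packings }\mathcal N\text{ of}\\ \text{nonempty subsets of }B}}\ \prod_{S\in\mathcal N}\kappa_S\qquad(B\subseteq V).\tag{3}$$

They are the cumulants of the table, and $\kappa_S$ depends only on the coordinates in $S$. Put $K=12/\eta^2$.

**Theorem 1** (Deterministic Representation) *Suppose a table satisfies*

$$\sum_{S\ni i}K^{|S|}\,\|\kappa_S\|\le1\qquad\text{for every }i\in V.\tag{4}$$

*Then, for every directed graph $G$, the table is generated by a theory on $G$ if and only if it respects $G$. The theory can be chosen recursive in each state.*

Read: Under weak dependence, no experiment can distinguish the probabilistic reading of a graph from the deterministic one.

Condition (4) holds near $R=1$. The tables of theories on $G$ therefore have nonempty interior in the affine space defined by normalization and Eq. (2). Every polynomial identity among experiments that holds for all theories on $G$ is thus a consequence of path interception.

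### 3.2 Parity Theories

Choose $a_i^0\in D_i$, and for $a\ne a_i^0$ put $\phi_{i,a}(v_i)=\mathbf 1[v_i=a]-\pi_i(a)$. These functions have mean zero under $\pi_i$, and $\eta\le|\phi_{i,a}|\le1$ everywhere. The functions

$$1,\qquad\phi_{i,a},\qquad\tau_i,\qquad\tau_i\phi_{i,a}$$

form a basis for the functions of $(v_i,\tau_i)$. A *monomial* is a product of one basis function for each variable. According to which of the four kinds it contributes, we call a variable *absent*, an *input*, a *relay* or an *output*. The support of a monomial is the set of variables that are not absent.

Every function $h$ on $D_i$ can be written as

$$h=\pi_i(h)+\sum_{a\ne a_i^0}\bigl(h(a)-h(a_i^0)\bigr)\phi_{i,a},$$

and every function of $\tau_i$ as $g_0+\tau_i(g_1-g_0)$. Hence the coefficient functionals for one variable have total variation norms summing to at most $3\cdot2|D_i|\le6/\eta$. Taking products, a function $W=\sum_m c_m m$ of the coordinates in $S$ satisfies

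$$\sum_m|c_m|\le(6/\eta)^{|S|}\,\|W\|.\tag{5}$$

**Definition 4** (Admissibility) *A monomial is admissible for $G$ if it has an output, and every input and every relay has a directed path to an output whose intermediate vertices are all relays.*

Let $\mathcal L_G$ be the linear space of functions $W$ for which the signed table $W(v,F)\prod_{i\in F}\pi_i(v_i)$ satisfies Eq. (2) and has total mass zero in every experiment. A table respects $G$ exactly when $R-1\in\mathcal L_G$.

**Lemma 2** *Every $W\in\mathcal L_G$ is a linear combination of admissible monomials.*

**Proof:** Fix a product $\Phi=\prod_{j\in N}\phi_{j,a_j}$. Let $c(F)$ be its coefficient in the function $v\mapsto W(v,F)$. The coefficient of the monomial $\Phi\prod_{i\in B}\tau_i$ in $W$ is then

$$\sum_{F\subseteq B}(-1)^{|B\setminus F|}c(F).\tag{6}$$

Let $A(F)$ consist of $N\cap F$ and the variables with a directed path to $N\cap F$ inside $F$. Put $Y=N\cap F=N\cap A(F)$ and $Z=pa(A(F))\setminus A(F)$. The variables of $Z$ are held, and they intercept all paths to $Y$ from the other held variables.

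Averaging $W(v,F)$ over $v_{F\setminus N}$ gives the normalized marginal on $Y$, and leaves the coefficient of $\Phi$ unchanged. By Eq. (2), this marginal is the one obtained by holding only $Z$, and it is a function of $v_{Y\cup Z}$. Therefore:

(i) $c(F)$ depends only on $A(F)$.

(ii) $c(F)=0$ unless $N\subseteq A(F)\cup pa(A(F))$.

(iii) $c(F)=0$ if $A(F)=\emptyset$, since the marginal is then the total mass.

If some $j\in B$ lies outside $A(B)$, then $A(F)=A(F\setminus\{j\})$ for all $F\subseteq B$. By (i), the terms of (6) cancel in pairs. Also, $A(F)\subseteq A(B)$ for $F\subseteq B$, so if (ii) or (iii) forces $c(B)=0$, it forces every term of (6) to vanish.

A nonzero coefficient thus requires $B=A(B)\ne\emptyset$ and $N\subseteq B\cup pa(B)$. The outputs are $N\cap B$, the relays are $B\setminus N$, and the inputs are $N\setminus B$. Stopping each path at its first output shows that the monomial is admissible. □

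**Lemma 3** *Let $m$ be admissible with support $S$, and let $|c|\le\eta^{|S|}$. Then $1+cm$ is the normalized table of a theory on the variables $S$ whose graph is an acyclic subgraph of $G$.*

**Proof:** For each input or relay $j$, let $j^+$ be the next vertex on a shortest path of the kind required by Definition 4. The edges $j\to j^+$ form an acyclic subgraph of $G$.

For an input or output $j$, let $\psi_j$ be its factor $\phi_{j,a}$ in $m$. For a relay, let $\psi_j$ be any $\phi_{j,a}$. Put $\lambda_j=\psi_j$ for inputs and $\lambda_j=\eta/\psi_j$ for relays, so that $|\lambda_j|\le1$. Let $B$ be the set of relays and outputs, and define

$$\xi_i(v)=\psi_i(v_i)\prod_{j:\,j^+=i}\lambda_j(v_j)\qquad(i\in B).$$

If there are $r$ relays, then $\prod_{i\in B}\tau_i\xi_i=\eta^r m$.

Draw signs $\sigma\in\{-1,1\}^B$ with probabilities $2^{-|B|}(1+c\eta^{-r}\prod_i\sigma_i)$. Given $\sigma$, let each input $j$ have distribution $\pi_j$, and let each $i\in B$ have conditional distribution $\pi_i(v_i)(1+\sigma_i\xi_i(v))$. This is a distribution because $|\xi_i|\le1$ and $\psi_i$ has mean zero. Implement these distributions by equations with independent uniform disturbances.

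By Eq. (1), the normalized table is $\mathbb E\prod_{i\in B}(1+\tau_i\sigma_i\xi_i)$. A product of signs over a nonempty proper subset of $B$ has mean zero, and the product over $B$ has mean $c\eta^{-r}$. The expectation is therefore $1+cm$. □

In particular, every admissible monomial belongs to $\mathcal L_G$.

### 3.3 Proof of Theorem 1

A simple mixture of parity theories would work only within a distance of $R=1$ that shrinks as $V$ grows. We need to use many of them at once, on disjoint sets, with inclusion probabilities that multiply exactly. The following lemma supplies Shearer's distribution under a condition of [Gruber and Kunz, 1971]. We include its proof.

**Lemma 4** *Let objects $\gamma$ have supports $S_\gamma$ and weights $t_\gamma\ge0$, with $\sum_{\gamma:\,i\in S_\gamma}2^{|S_\gamma|}t_\gamma\le1$ for every $i$. Then there is a random packing $\mathcal M$ such that $\Pr[\mathcal M\supseteq\mathcal N]=\prod_{\gamma\in\mathcal N}t_\gamma$ for every packing $\mathcal N$.*

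**Proof:** Let $\Xi(B)$ be the sum of $\prod(-t_\gamma)$ over packings supported in $B$. We show by induction on $|B|$ that $\Xi(B)\ge\frac12\Xi(B\setminus\{i\})>0$ for $i\in B$. Indeed,

$$\Xi(B)=\Xi(B\setminus\{i\})-\sum_{\gamma:\,i\in S_\gamma\subseteq B}t_\gamma\,\Xi(B\setminus S_\gamma),$$

and the inductive hypothesis gives $\Xi(B\setminus S_\gamma)\le2^{|S_\gamma|-1}\Xi(B\setminus\{i\})$.

Give each packing $\mathcal M$ the nonnegative mass

$$\Xi\Bigl(V\setminus\bigcup_{\gamma\in\mathcal M}S_\gamma\Bigr)\prod_{\gamma\in\mathcal M}t_\gamma=\sum_{\text{packings }\mathcal M'\supseteq\mathcal M}(-1)^{|\mathcal M'\setminus\mathcal M|}\prod_{\gamma\in\mathcal M'}t_\gamma.$$

By Möbius inversion, the packings containing $\mathcal N$ have total mass $\prod_{\gamma\in\mathcal N}t_\gamma$. Taking $\mathcal N=\emptyset$ shows that the masses sum to 1. □

**Lemma 5** (Assembly) *Suppose that*

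$$R=\sum_{\text{packings }\mathcal N}\ \prod_{\gamma\in\mathcal N}W_\gamma,$$

*where each $W_\gamma$ depends only on the coordinates in $S_\gamma$ and is a linear combination of admissible monomials. If $\sum_{\gamma:\,i\in S_\gamma}K^{|S_\gamma|}\|W_\gamma\|\le1$ for every $i$, then $R$ is the normalized table of a theory on $G$ that is recursive in each state.*

**Proof:** Write $W_\gamma=\sum_m c_{\gamma m}m$. Regard each pair $(\gamma,m)$ with $c_{\gamma m}\neq0$ as an object with support $S_\gamma$ and weight $|c_{\gamma m}|\eta^{-|S_\gamma|}$. By Eq. (5) and the choice of $K$, Lemma 4 applies. Draw its packing $\mathcal M$.

For each $(\gamma,m)\in\mathcal M$, install on the support of $m$ an independent copy of the theory of Lemma 3, with $c=\operatorname{sgn}(c_{\gamma m})\eta^{|S_\gamma|}$. Make every remaining variable an independent random constant with distribution $\pi_i$. Let $u$ record all these choices. The supports are disjoint, so the theory is recursive in each state. Its normalized table is

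$$\mathbb E\prod_{(\gamma,m)\in\mathcal M}\Bigl(1+\operatorname{sgn}(c_{\gamma m})\,\eta^{|S_\gamma|}m\Bigr)=\sum_{\mathcal N}\ \prod_{(\gamma,m)\in\mathcal N}c_{\gamma m}m=R.\qquad\square$$

**Proof (of Theorem 1):** Necessity is Lemma 1. Conversely, suppose the table respects $G$. By Lemma 2, $R-1$ is a combination of admissible monomials. So is each $R^{[B]}-1$, because passing to $R^{[B]}$ deletes exactly the monomials not supported in $B$.

A product of admissible monomials with disjoint supports is admissible. Induction on $|S|$ in Eq. (3) therefore shows that every $\kappa_S$ is a combination of admissible monomials. Now apply Lemma 5 to Eq. (3) with $B=V$. □

### 3.4 Why Weak Dependence Is Needed

Without condition (4) the conclusion can fail, even for a table that comes from some causal theory. For binary variables and acyclic graphs we can say exactly when.

Take $D_i=\{-1,1\}$ and uniform $\pi_i$. Then Eq. (1) becomes

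$$R=\mathbb E\prod_{i\in V}\bigl(1+\tau_i v_i f_i(v,u)\bigr).\tag{7}$$

So the table determines, and is determined by, the moments $M_S(v)=\mathbb E\prod_{i\in S}f_i(v,u)$.

**Theorem 2** *Let $G$ be acyclic and the variables binary. The following are equivalent:*

*(i) Every table that respects $G$ and is generated by some causal theory is generated by a theory on $G$.*

*(ii) The sets $pa(i)$ are totally ordered by inclusion.*

**Proof:** Assume (ii), and take a theory whose table respects $G$. By Lemma 2 and Eq. (7), $M_S$ is a combination of products of inputs and relays, each of which has a child in $S$. Hence the joint distribution of $(f_i(v,u))_{i\in S}$ depends only on $v_{pa(S)}$.

Number the variables so that $pa(1)\subseteq pa(2)\subseteq\cdots$. Using independent uniform disturbances, generate new responses $f'_1(v),f'_2(v),\ldots$ from the successive conditional distributions of the old ones. By induction, $f'_i$ depends only on $v_{pa(i)}$. Since $G$ is acyclic, this is a theory on $G$, and it has the same moments.

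Now suppose (ii) fails. Choose $k\in pa(i)\setminus pa(j)$ and $l\in pa(j)\setminus pa(i)$. Acyclicity excludes having both $k=j$ and $l=i$, so by symmetry assume $l\ne i$. Let each variable $h\ne i$ be an independent fair sign $u_h$, and let $f_i=u_j\min(v_k,v_l)$. This recursive theory has

$$R=1+\tfrac12\tau_i\tau_jv_iv_j(-1+v_k+v_l+v_kv_l).$$

All four nonconstant terms are multiples of admissible monomials, so the table respects $G$.

A theory on $G$ with this table would satisfy $f_if_j=\min(v_k,v_l)$ almost surely, for each $v$. Multiply over the four values of $(v_k,v_l)$. The left side gives $1$, since $f_i$ ignores $v_l$ and $f_j$ ignores $v_k$. The right side gives $-1$. □

The obstruction is the nonlocal box of [Popescu and Rohrlich, 1994]. It already occurs in a chain of three variables.

## 4 Stochastic Equilibria

### 4.1 The Representation Theorem

Write the update rules of a network as

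$$k_i(a\mid v)=\pi_i(a)+\sum_{e:\,h(e)=i}\delta_e(a,v).\tag{8}$$

Here $e$ ranges over a finite set of nonzero *coupling terms*. Each term has a head $h(e)$ and a support $S_e$, with $h(e)\in S_e\subseteq\{h(e)\}\cup pa(h(e))$. The function $\delta_e$ depends only on $a$ and $v_{S_e}$, and $\sum_a\delta_e(a,v)=0$. Its *strength* is $\varepsilon_e=\max_v\sum_a|\delta_e(a,v)|$. As before, $\pi_i(a)\ge\eta$. Put $L=100/\eta^3$.

**Theorem 3** (Equilibrium Representation) *Consider a finite-valued network on any directed graph $G$, either synchronous or asynchronous with arbitrary rates. Suppose its update rules have the form (8), with $\pi_i(a)\ge\eta$ and*

$$\sum_{e:\,j\in S_e}\varepsilon_e\,L^{|S_e|}\le\frac1{20}\qquad\text{for every }j\in V.\tag{9}$$

*Then its equilibrium table is generated exactly by a causal theory on $G$. The theory can be chosen recursive in each state.*

Read: If each variable gives and receives little influence in total, then the equilibria under all interventions are the solutions of one set of structural equations.

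The last clause of the theorem has a further meaning. No equilibrium experiment can distinguish such a network, however much feedback it contains, from a population of individuals each of whom has an acyclic causal structure.

We have not optimized the constants, and the coupling they allow is very small. Appendix A shows that both incoming and outgoing influence must be bounded, and that the weight must be exponential in $|S_e|$.

### 4.2 Proof of Theorem 3

We construct an expansion to which Lemma 5 applies.

**Step 1: Subnetworks.** For a set $E$ of terms, let $R^E$ be the normalized equilibrium table of the network that keeps only those terms in Eq. (8). By (9), the strengths at each head sum to less than $\eta$. All these networks therefore have positive update rules, and their tables exist and respect $G$.

Let $S(E)=\bigcup_{e\in E}S_e$. Free variables outside $S(E)$ are independent with distributions $\pi_i$, so $R^E$ depends only on the coordinates in $S(E)$. If $S(E_1)$ and $S(E_2)$ are disjoint, the two parts evolve independently, and $R^{E_1\cup E_2}=R^{E_1}R^{E_2}$. Define

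$$W_E=\sum_{E'\subseteq E}(-1)^{|E\setminus E'|}R^{E'}.$$

Then $R=\sum_EW_E$, and $W_E$ also factors over parts with disjoint supports. For $E\neq\emptyset$ the signs sum to zero, so $W_E\in\mathcal L_G$.

Call a nonempty set of objects *connected* if the intersection graph of their supports is connected. Splitting each $E$ into its connected components gives

$$R=\sum_{\text{packings }\mathcal N\text{ of connected sets}}\ \prod_{E\in\mathcal N}W_E.$$

By Lemmas 2 and 5, it remains to prove that, for every $j$,

$$\sum_{E\text{ connected},\ j\in S(E)}K^{|S(E)|}\,\|W_E\|\le1.\tag{10}$$

**Step 2: A bound on $W_E$.** Suppose numbers $\rho_e\ge1$ satisfy

$$\sum_{e\in E:\,h(e)=i}\rho_e\varepsilon_e2^{|S_e|}\le1\qquad\text{for every }i.\tag{11}$$

We claim that

$$\|W_E\|\le(2/\eta)^{|S(E)|}\prod_{e\in E}\rho_e^{-1}.\tag{12}$$

We expand the equilibrium backward in time, in the manner of [Holley and Stroock, 1979]. Fix an experiment with free set $F$. Let $E'\subseteq E$, and let $\nu$ be the equilibrium of the network $E'$. If $g$ is a function of the variables in a nonempty set $B\subseteq F$, stationarity gives

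$$\nu(g)=\sum_{\emptyset\ne I\subseteq B}\alpha_B(I)\,\nu(Q_Ig).\tag{13}$$

Here $Q_Ig$ is the expected value of $g$ after the variables in $I$ are redrawn, and $\alpha_B$ is a probability distribution. In the synchronous case $\alpha_B(B)=1$. In the asynchronous case $\alpha_B(\{i\})=r_i/\sum_{j\in B}r_j$.

Expand $Q_I$ by Eq. (8). A *step* consists of a choice of $I$ and, for each $i\in I$, a choice of either $\pi_i$ or one term with head $i$. It turns $g$ into a function $g'$ of the variables in

$$B'=(B\setminus I)\cup\bigcup_{e\text{ chosen}}(S_e\cap F),$$

with $\|g'\|\le\|g\|\prod_{e\text{ chosen}}\varepsilon_e$. Give the step the weight $\alpha_B(I)\prod_{e\text{ chosen}}\rho_e\varepsilon_e$. By (11),

$$\sum_{\text{steps}}\text{weight}\cdot2^{|B'|}\le\sum_I\alpha_B(I)\,2^{|B|-|I|}\prod_{i\in I}\Bigl(1+\sum_{e\in E:\,h(e)=i}\rho_e\varepsilon_e2^{|S_e|}\Bigr)\le2^{|B|}.\tag{14}$$

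A *history* is a sequence of steps, and its weight is the product of their weights. It is *complete* once the current set is empty, at which point the current function is a constant. Iterating (14) shows that the complete histories starting from $B$ have total weight at most $2^{|B|}$.

When all $\rho_e=1$, the inner sums in (14) are at most $1/2$, and the right side improves to $\frac34\,2^{|B|}$. After $n$ iterations of (13), the incomplete histories therefore contribute at most $(3/4)^n2^{|B|}\|g\|$. Hence

$$\nu(g)=\sum_{H\text{ complete, using only terms of }E'}c_H,$$

where $c_H$ is the final constant of $H$ multiplied by its factors $\alpha$. The series converges absolutely, and $c_H$ does not depend on $E'$.

Take $B=F\cap S(E)$, and let $g$ be the indicator of the value $v_B$ divided by $\prod_{i\in B}\pi_i(v_i)$. Then $\nu(g)=R^{E'}(v,F)$ and $\|g\|\le\eta^{-|B|}$. The alternating sum over $E'$ retains exactly the histories that use every term of $E$. Each of these satisfies

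$$|c_H|\le\|g\|\cdot\text{weight}(H)\prod_{e\in E}\rho_e^{-1}.$$

Summing over $H$ proves (12).

Let $d_i$ be the number of terms of $E$ with head $i$, and choose

$$\rho_e=\max\Bigl\{1,\ \bigl(2d_{h(e)}\varepsilon_e2^{|S_e|}\bigr)^{-1}\Bigr\}.$$

The sum in (11) is then at most $\frac12+\frac12$. Using $d^d\le3^dd!$ and $|S(E)|\le\sum_{e\in E}|S_e|$ in (12), we obtain

$$K^{|S(E)|}\|W_E\|\le\prod_id_i!\ \prod_{e\in E}y_e,\qquad y_e=6\,\varepsilon_e\,(48/\eta^3)^{|S_e|}.\tag{15}$$

By (9), for every $j$,

$$\sum_{e:\,j\in S_e}y_e2^{|S_e|}\le0.3.\tag{16}$$

**Step 3: Summation.** A *bundle* is a nonempty ordered list of distinct terms with the same head. The support $S_b$ of a bundle $b$ is the union of the supports of its terms. Its weight $y_b$ is the product of their weights $y_e$.

The factor $\prod_id_i!$ in (15) counts the ways of ordering the terms at each head. Hence the left side of (10) is at most the total weight of the connected sets of bundles that cover $j$, where the weight of a set is the product of the weights of its members.

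A bundle of length $d$ that covers $j$ can be specified by a term covering $j$, the position of that term, and $d-1$ further terms covering its head. By (16),

$$\sum_{b:\,j\in S_b}y_b2^{|S_b|}\le\sum_{d\ge1}d\,(0.3)^d<1.\tag{17}$$

Let $a_n$ be the maximum, over $j$, of the total weight of connected sets of at most $n$ bundles covering $j$. Thus $a_0=0$. From such a set, delete one bundle $b$ that covers $j$. The remaining components have disjoint supports and each meets $S_b$, so they can be assigned to distinct variables of $S_b$. Therefore

$$a_{n+1}\le\max_j\sum_{b:\,j\in S_b}y_b(1+a_n)^{|S_b|}.$$

By (17) and induction, $a_n\le1$ for all $n$. This proves (10), and with it the theorem. □

### 4.3 Comparison to Informational Relevance

Theorem 3 covers logistic update rules whose couplings are of order one over the degree. The couplings need not be symmetric.

**Corollary 1** (Pairwise Couplings) *Suppose that*

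$$k_i(a\mid v)\propto\pi_i(a)\exp\sum_{j\in pa(i)}\varphi_{ij}(a,v_j),$$

*with $\pi_i(a)\ge\eta$ and $|\varphi_{ij}|\le J_{ij}$. If $\sum_j(J_{ij}+J_{ji})\le1/(60L^2)$ for every $i$, then the conclusion of Theorem 3 holds.*

**Proof:** Fix $i$ and multiply each $\varphi_{ij}$ by an indeterminate $s_j$. Then $k_i/\pi_i$ is a power series in the $s_j$. Its coefficients are bounded in absolute value by those of $M(\sum_jJ_{ij}s_j)$, where $M(t)=\exp(t)/(2-\exp(t))$.

For nonempty $A\subseteq pa(i)$, collect the terms of the series for $k_i$ that contain exactly the indeterminates indexed by $A$, and set $s=1$. The result sums to zero over $a$, because $k_i$ sums to one for all $s$. It is thus a coupling term with head $i$ and support $A\cup\{i\}$.

Evaluate the bounding series at $s_j=L$, and use $M'\le3$ on $[0,0.1]$. In the sum (9) for a variable $j$, the terms with head $j$ contribute at most $3L^2\sum_lJ_{jl}$. Those with head $i\neq j$ contribute at most $3L^2J_{ij}$. The total is at most $1/20$. □

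Galles and Pearl observed that deleting the hats in their definition of probabilistic causal irrelevance yields conditional independence. For the following theories, deleting the hats changes nothing.

**Corollary 2** (Seeing and Doing) *Let*

$$\mu(v)\propto\prod_i\pi_i(v_i)\,\exp\sum_{\{i,j\}}\varphi_{ij}(v_i,v_j)$$

*be a finite-valued Markov field on any undirected graph. Suppose $\pi_i(a)\ge\eta$ and $\sum_j\|\varphi_{ij}\|\le1/(120L^2)$ for every $i$. Then there is a causal theory, in which each equation reads only the neighbors of its variable, such that*

$$P(y\mid\hat x)=\mu(y\mid x)\qquad\text{for all disjoint }X,Y.$$

*In this theory, probabilistic causal irrelevance coincides with conditional independence.*

**Proof:** Apply Corollary 1 to the asynchronous Gibbs sampler, whose update rules are $\mu(v_i\mid v_{V\setminus\{i\}})$. Its equilibrium, with $X$ held at $x$, is $\mu(\cdot\mid x)$. □

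### 4.4 Real-Valued Variables

A real value can carry additional information without any change in its distribution. This is also why instruments are untestable for continuous treatments [Gunsilius, 2021]. It allows us to drop weak coupling, at the price of equations that are only measurable.

**Theorem 4** (Real-Valued Networks) *Consider a synchronous network on $G$ with real-valued variables, whose update rules are jointly Borel Lebesgue densities. Suppose that every experiment has exactly one stationary distribution. Then the equilibrium table is generated by a causal theory on $G$ with Borel equations.*

We use these standard facts about standard Borel spaces [Kechris, 1995, Kallenberg, 2021]:

- A function with a Borel graph is Borel. A Borel injection has a Borel image and a Borel inverse.
- A Borel family of joint distributions has conditional distributions that are jointly Borel in the parameter and the condition.
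- A Borel kernel can be implemented by a Borel function of its argument and a uniform random variable.

**Proof:** In an experiment, let $A$ be the set of ancestors of a free variable $i$ along free paths, including $i$. The *view* of $i$ consists of $A$ and the held values of $pa(A)\setminus A$.

*Step 1: Sampling from views.* We construct Borel functions $\zeta_i(\text{view},u^0)$ whose joint distribution, in each experiment, is the equilibrium.

Call a set of free variables *closed* if it contains its free parents. A closed set $A$ evolves as a Markov chain with one stationary distribution. Let $\Lambda_A$ be the distribution of its stationary two-sided trajectory. Stationarity is a Borel condition, so by uniqueness $\Lambda_A$ is Borel in the held values.

Let $A$ and $B$ be closed, and put $O=A\cap B$. Couple $\Lambda_A$ and $\Lambda_B$ so that they are independent given the trajectory of $O$. This coupling is invariant under time shifts. Since $O$ evolves autonomously, two facts hold under $\Lambda_A$ given the whole trajectory of $O$:

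- The variables of $A\setminus O$ still move by their update rules.
- The distribution of their past up to time $t$ depends only on the past of $O$ up to time $t$.

The same facts hold for $B$, and by conditional independence they hold for $A\cup B$ in the coupling. The second fact implies that the future of $O$ is independent of the other pasts, given its own past. Together with the first, this shows that the coupling is a stationary Markov chain with the network's update rules. By uniqueness it is $\Lambda_{A\cup B}$.

Now generate the trajectories of the strongly connected components of the free graph in topological order. By the independence just proved, the conditional distribution of a component $C$, given all earlier components, depends only on its view and the trajectories of its ancestors. Implement it with a uniform variable $u^0_C$, using one independent variable for each subset $C\subseteq V$. Let $\zeta_i$ be the resulting value of $i$ at time zero.

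The view of $i$ determines the views of its free parents and the values of its held parents. So $q_i=k_i(\cdot\mid\zeta)$, with held parents at their held values, is a Borel function of that view and $u^0$. By stationarity, independent draws from the densities $q_i$ again have the equilibrium distribution.

*Step 2: Labelled values.* Let $\mathcal C$ be the set of numbers $\sum_{n\ge1}b_n4^{-n}$ with $b_n\in\{0,1\}$. It is compact and uncountable. The difference set $\mathcal C-\mathcal C$ is null, since it is covered by $3^n$ intervals of length $4^{-n}$. Elements of any standard Borel space can be coded as *labels* in $\mathcal C$.

Give each variable an independent unit-rate Poisson process $\{(\theta_n,t_n)\}$ on $\mathbb R\times(0,\infty)$. Almost surely the sets $\theta_n+\mathcal C$ are pairwise disjoint. We restrict the states $u$ to this event. A value $\theta_n+c$ *carries* the label $c$, and a value that carries no valid label is *blank*. Each fixed real number is almost surely blank.

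To draw from a density $q$ with label $c$, output $\theta_n+c$ for the $n$ minimizing $t_n/q(\theta_n+c)$. Use $n=1$ if there is no unique minimizer. For fixed $q$ and $c$, the pairs $(\theta_n+c,\ t_n/q(\theta_n+c))$ with finite second coordinate form a Poisson process of intensity $q(a)\,da\,dt$. The output therefore has density $q$. This is the Poisson representation of [Li and El Gamal, 2018].

*Step 3: The equations.* Let $N=|V|$. The label of variable $i$ will code a list of messages $(m_i^1,\ldots,m_i^N)$, with $m_i^0$ empty. The equation for $i$ forms $m_i^r$ by recording, for each parent $j$:

- "held at $v_j$," if $v_j$ is blank;
- "free, with message $m_j^{r-1}$," read from the label of $v_j$, otherwise.

If all held values are blank, $m_i^N$ determines the view of $i$. Extend this reading to all other messages by any Borel rule. The equation computes $q_i$ from the view and outputs a draw from $q_i$ labelled with its list.

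Fix any state and any experiment. In a solution, every free variable carries a valid label. The messages $m_i^1$ of the free variables are therefore determined by the held values. So, by induction, are $m_i^2,\ldots,m_i^N$, and hence the outputs. Conversely, this recursion produces a solution. Solutions thus exist and are unique.

Finally, in a fixed experiment the held values are almost surely blank. The labels are then nonrandom and the views are correct. Given $u^0$, the outputs are independent with densities $q_i$. By Step 1, they have the equilibrium distribution. □

## 5 Conclusions

When may we reason with structural equations about a system that never stops fluctuating? We have given two sufficient conditions. For finite-valued networks with positive baseline noise, it suffices that the total coupling at each variable be small. For synchronous real-valued networks, transition densities and unique equilibria suffice. In both cases one theory accounts exactly for all experiments, and every interception in the network's graph becomes a deterministic irrelevance.

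The theories we construct represent the experiments. They need not be unique, and their counterfactuals need not be those obtained by rerunning the dynamics with the same noise. Their disturbances are in general dependent, so they do not justify inferences that require independent errors. They do justify every conclusion about experiments that follows from the graph and the counterfactual axioms [Galles and Pearl, 1997, Halpern, 2000]. The exact coupling at which finite-valued networks lose such a representation remains open.

## A Appendix: Counterexamples

All networks below are synchronous and acyclic, with values $\pm1$ and uniform $\pi_i$. The variables named $X$ are redrawn as fair signs at each tick, and each coupling term has strength $\varepsilon$.

By Eq. (7), the normalized table of any causal theory, viewed as a multilinear polynomial in $\tau$, is nonnegative on $[-1,1]^V$. These are inclusion–exclusion inequalities of the kind studied in [Tian *et al.*, 2006].

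**Incoming influence must be bounded.** Let $Y$ be redrawn with mean $\varepsilon\sum_{j=1}^nX_j$, where $n\varepsilon<1$. Then

$$R=1+\varepsilon\,\tau_Y\,y\sum_j(1-\tau_j)x_j.$$

At $\tau_j=-1$, $x_j=1$, $\tau_Y=1$ and $y=-1$, this equals $1-2n\varepsilon$. If $n\varepsilon>1/2$, no causal theory on any graph generates the table, however weak each link is.

**Outgoing influence must be bounded.** Let each of $Y_1,\ldots,Y_n$ be redrawn with mean $\varepsilon X$. Take $x=-1$ and $y=(1,\ldots,1)$. Then

$$P(x,y)=2^{-n-2}\bigl[(1+\varepsilon)^n+(1-\varepsilon)^n\bigr],\qquad P(y\mid\hat x)=2^{-n}(1-\varepsilon)^n.$$

Every causal theory satisfies $P(x,y)\le P(y\mid\hat x)$, by Eq. (1). This fails once $n\varepsilon>\frac12\ln3$.

**The weight must be exponential.** Let $Y$ be redrawn with mean $\varepsilon\prod_{j=1}^nX_j$. Then $R=1+\varepsilon\tau_Yy\prod_j(1-\tau_j)x_j$. The substitution used in the first example gives $1-2^n\varepsilon$, which is negative once $\varepsilon>2^{-n}$.

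**The disturbances must be dependent.** With independent disturbances, Eq. (1) gives $p(v,F)=\prod_{i\in F}p(v,\{i\})$. The first example violates this for $n=1$ and every $\varepsilon>0$.

## References

[Bakshi *et al.*, 2024] A. Bakshi, A. Liu, A. Moitra, and E. Tang. High-temperature Gibbs states are unentangled and efficiently preparable. In *Proceedings of FOCS*, 2024.

[Besag, 1974] J. Besag. Spatial interaction and the statistical analysis of lattice systems. *Journal of the Royal Statistical Society, Series B*, 36, 1974.

[Boeken and Mooij, 2026] P. Boeken and J.M. Mooij. Causal graphs, Markov properties and do-calculus for stochastic differential equations. arXiv:2607.12140, 2026.

[Bonet, 2001] B. Bonet. A calculus for causal relevance. In *Proceedings of UAI*, 2001.

[Bongers *et al.*, 2018] S. Bongers, T. Blom, and J.M. Mooij. Causal modeling of dynamical systems. arXiv:1803.08784, 2018.

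[Galles and Pearl, 1997] D. Galles and J. Pearl. Axioms of causal relevance. *Artificial Intelligence*, 97, 1997.

[Gruber and Kunz, 1971] C. Gruber and H. Kunz. General properties of polymer systems. *Communications in Mathematical Physics*, 22, 1971.

[Gunsilius, 2021] F. Gunsilius. Nontestability of instrument validity under continuous treatments. *Biometrika*, 108, 2021.

[Halpern, 2000] J.Y. Halpern. Axiomatizing causal reasoning. *Journal of Artificial Intelligence Research*, 12, 2000.

[Holley and Stroock, 1979] R. Holley and D. Stroock. Dual processes and their application to infinite interacting systems. *Advances in Mathematics*, 32, 1979.

[Kallenberg, 2021] O. Kallenberg. *Foundations of Modern Probability*. Springer, third edition, 2021.

[Kechris, 1995] A.S. Kechris. *Classical Descriptive Set Theory*. Springer, 1995.

[Lauritzen and Richardson, 2002] S.L. Lauritzen and T.S. Richardson. Chain graph models and their causal interpretations. *Journal of the Royal Statistical Society, Series B*, 64, 2002.

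[Li and El Gamal, 2018] C.T. Li and A. El Gamal. Strong functional representation lemma and applications to coding theorems. *IEEE Transactions on Information Theory*, 64, 2018.

[Mooij *et al.*, 2013] J.M. Mooij, D. Janzing, and B. Schölkopf. From ordinary differential equations to structural causal models: the deterministic case. In *Proceedings of UAI*, 2013.

[Oreshkov *et al.*, 2012] O. Oreshkov, F. Costa, and Č. Brukner. Quantum correlations with no causal order. *Nature Communications*, 3, 2012.

[Papandreou and Yuille, 2010] G. Papandreou and A. Yuille. Gaussian sampling by local perturbations. In *Advances in Neural Information Processing Systems*, 2010.

[Poole and Crowley, 2013] D. Poole and M. Crowley. Cyclic causal models with discrete variables: Markov chain equilibrium semantics and sample ordering. In *Proceedings of IJCAI*, 2013.

[Popescu and Rohrlich, 1994] S. Popescu and D. Rohrlich. Quantum nonlocality as an axiom. *Foundations of Physics*, 24, 1994.

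[Rubenstein *et al.*, 2017] P.K. Rubenstein, S. Weichwald, S. Bongers, J.M. Mooij, D. Janzing, M. Grosse-Wentrup, and B. Schölkopf. Causal consistency of structural equation models. In *Proceedings of UAI*, 2017.

[Scott and Sokal, 2005] A.D. Scott and A.D. Sokal. The repulsive lattice gas, the independent-set polynomial, and the Lovász local lemma. *Journal of Statistical Physics*, 118, 2005.

[Shearer, 1985] J.B. Shearer. On a problem of Spencer. *Combinatorica*, 5, 1985.

[Teh *et al.*, 2026] K.Z. Teh, K. Sadeghi, and T. Soo. Interpretable causal graphical models for equilibrium systems with confounding. arXiv:2603.24859, 2026.

[Tian *et al.*, 2006] J. Tian, C. Kang, and J. Pearl. A characterization of interventional distributions in semi-Markovian causal models. In *Proceedings of AAAI*, 2006.
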